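# A Sharp Restart Threshold and the Worst-Case Frequency of Large Gradients for a Modified PRP Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

The modified PRP method of Liu, Zou, and Song restarts whenever $|g_k^Tg_{k-1}|<m\|g_k\|^2$, where $m\in(0,1)$. The worst-case growth of the number $B(N)$ of its first $N$ iterates with gradient norm at least a fixed $\varepsilon>0$ is determined, under the Wolfe line search, for functions that are bounded below and have a Lipschitz gradient. If $m>1/2$, the gradients tend to zero. If $m=1/2$, then $\sum_N(B(N)/N)^{3/2}<\infty$. If $m<1/2$, then $\limsup B(N)/N\le1-\log(1-m)/\log m$, and on a bounded level set $\limsup B(N)\log\log N/N\le\log((1-m)/m)$. For all Wolfe parameters, both constants are attained with suitable strong Wolfe steps by $C^\infty$ functions of three variables, and the series test is sharp for functions of five variables with Lipschitz gradient and bounded level set. In particular, in dimension at least three, all accumulation points are guaranteed to be stationary exactly when $m>1/2$.

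## 1. Introduction

Nonlinear conjugate gradient methods are widely used for large problems because they store only a few vectors. They address the problem

$$\min_{x\in R^n}f(x), \tag{1.1}$$

where $f$ has a continuous gradient $g$. With $g_k=g(x_k)$, the iteration is

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.3}$$

where $\alpha_k>0$ comes from a line search. The Polak-Ribière-Polyak (PRP) method takes $\beta_k=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2$.

Powell [1] showed that the gradients of the PRP method can stay away from zero. Dai [2] and Mascarenhas [3] gave related examples for the BFGS method. Recently, Diao [4] obtained smooth examples for the BFGS and Hestenes-Stiefel methods under arbitrary strong Wolfe constants.

On the positive side, the theorems of Al-Baali [5], Gilbert and Nocedal [6], and Dai et al. [7] conclude that $\liminf\|g_k\|=0$. Stronger conclusions are available with Armijo-type line searches [8, 9]. Restart tests that directly control the search direction lead to bounds on the time needed to reach the first small gradient [10].

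Liu, Zou, and Song [11], building on Yu et al. [12], proposed a modified PRP (MPRP) method with an unusual restart test. Powell's classical test [13] restarts when consecutive gradients are far from orthogonal. The MPRP method also restarts when they are nearly orthogonal, namely when

$$|g_k^Tg_{k-1}|<m\|g_k\|^2. \tag{1.4}$$

The convergence theorem in [11] asserts that $\liminf\|g_k\|=0$ under the Wolfe line search on a bounded level set. It treats all $m\in(0,1)$ alike.

We ask how far this conclusion can be improved. For $\varepsilon>0$, let

$$K_\varepsilon=\{k:\|g_k\|\ge\varepsilon\},\qquad B_\varepsilon(N)=|K_\varepsilon\cap[1,N]|. \tag{1.5}$$

The answer, given in Table 1, changes at $m=1/2$. The bounds hold for all Wolfe steps, in every dimension, when $f$ is bounded below and has a Lipschitz gradient. Logarithms are natural.

*Table 1: Upper bounds (Theorem 3.2) and matching examples.*

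| Case | Upper bound | Sharpness |
|---|---|---|
| $m>1/2$ | $B_\varepsilon(N)$ is bounded | |
| $m=1/2$ | $\sum_N(B_\varepsilon(N)/N)^{3/2}<\infty$ | Every nondecreasing rate allowed by the test is reached in $R^5$, on a bounded level set (Theorem 4.5) |
| $m<1/2$ | $\limsup\frac{B_\varepsilon(N)}N\le1-\frac{\log(1-m)}{\log m}$ | Attained in $C^\infty(R^3)$ (Theorem 4.1) |
| $m<1/2$, bounded level set | $\limsup\frac{B_\varepsilon(N)\log\log N}N\le\log\frac{1-m}m$ | Attained in $C^\infty(R^3)$ (Theorem 4.4) |

The examples in [1–4] concern methods that lack global convergence. Ours must return to arbitrarily small gradients infinitely often and then leave them at the fastest possible rate. We know of no published result that determines the growth of $B_\varepsilon$ for a globally convergent conjugate gradient method whose gradients need not tend to zero. The steps in our examples satisfy the strong Wolfe conditions, but we do not claim that a particular line search routine would select them.

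Section 2 recalls the method and derives its basic estimates. The upper bounds are proved in Section 3, and the examples are constructed in Section 4. Section 5 concludes the paper.

## 2. Modified PRP Method

For $m\in(0,1)$, the parameter of [11] is

$$\beta_k=\begin{cases}\dfrac{\|g_k\|^2-|g_k^Tg_{k-1}|}{\max\{0,g_k^Td_{k-1}\}+\|g_{k-1}\|^2},&\text{if }m\|g_k\|^2\le|g_k^Tg_{k-1}|\le\|g_k\|^2,\\[2mm]0,&\text{otherwise.}\end{cases} \tag{2.1}$$

The MPRP method consists of (1.2), (1.3), and (2.1). We assume throughout that $g_k\neq0$ for all $k$, since otherwise the method stops at a stationary point. For $0<\delta<\sigma<1$, the Wolfe conditions are

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{2.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.3}$$

The strong Wolfe conditions replace (2.3) by

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{2.4}$$

We write $G_k=\|g_k\|$, $u_k=d_k/\|d_k\|$, $h_k=\|x_{k+1}-x_k\|$, and

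$$a_k=-\frac{g_k^Td_k}{G_k^2},\qquad t_k=\frac{\|d_k\|}{G_k},\qquad q_k=\frac{\beta_kG_{k-1}}{G_k},\qquad Q=\frac{1-m}m. \tag{2.5}$$

For $m<1/2$ we also put

$$\gamma=\frac{\log Q}{\log(1/m)}=1-\frac{\log(1-m)}{\log m}\in(0,1). \tag{2.6}$$

The first lemma uses familiar recursions (see [5, 7]). Theorem 2.1 of [11] states the descent property with constant $1$, but the computation there gives the constant $m$, which is the one we use.

**Lemma 2.1.** *Suppose that (1.3), (2.1), and (2.3) hold. Then $m\le a_k\le1/(1-\sigma)$ for all $k$, and for $k\ge2$,*

$$t_k\le1+q_kt_{k-1},\qquad t_k^2=2a_k-1+q_k^2t_{k-1}^2, \tag{2.7}$$

$$0\le q_k\le\min\left\{Q,\ (1-m)\frac{G_k}{G_{k-1}},\ \frac{\|g_k-g_{k-1}\|}{G_{k-1}}\right\}. \tag{2.8}$$

*Proof.* The two parts of (2.7) follow from the triangle inequality and from squaring $d_k+g_k=\beta_kd_{k-1}$. We have $a_1=1$. If $\beta_k=0$, then $a_k=1$ and $q_k=0$.

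Otherwise, let $\rho=|g_k^Tg_{k-1}|/G_k^2\in[m,1]$ and $\xi=g_k^Td_{k-1}/G_{k-1}^2\ge-\sigma a_{k-1}$. Then

$$a_k=1-\frac{(1-\rho)\xi}{1+\max\{0,\xi\}}\in[m,\ 1+\sigma a_{k-1}],$$

and the bounds on $a_k$ follow by induction. Moreover, $q_k\le(1-\rho)G_k/G_{k-1}$. This gives (2.8), because $G_k/G_{k-1}\le1/\rho$ and $(1-\rho)G_k^2\le g_k^T(g_k-g_{k-1})$. □

## 3. Convergence Bounds for the Modified PRP Method

Let $\Omega=\{x:f(x)\le f(x_1)\}$. We use two assumptions.

**Assumption A.** The function $f$ is bounded below, and there are constants $L,\Gamma>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ and $\|g(x)\|\le\Gamma$ for all $x,y\in\Omega$.

**Assumption H.** Assumption A holds, and $\Omega$ is bounded.

If $f$ is bounded below and $g$ is Lipschitz on $R^n$, then $\|g\|^2\le2L(f-\inf f)$, so Assumption A holds. The hypotheses of [11] imply Assumption H. In this section, $C$ denotes constants independent of $k$ and $N$, and we may suppose that $\varepsilon\le\Gamma$.

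The next lemma strengthens the Zoutendijk condition [14] on the set $K_\varepsilon$.

**Lemma 3.1.** *Suppose that Assumption A holds. For the MPRP method with Wolfe steps and every $\varepsilon>0$,*

$$\sum_{k\ge1}\frac{G_k^2}{t_k^2}<\infty,\qquad\sum_{k\in K_\varepsilon}\frac1{t_k}<\infty. \tag{3.1}$$

*Proof.* By (2.2), $f(x_k)-f(x_{k+1})\ge\delta mG_kh_k/t_k$. Hence

$$\sum_{k\ge1}G_kh_k/t_k<\infty. \tag{3.2}$$

By (2.3) and the Lipschitz condition, $h_k\ge(1-\sigma)mG_k/(Lt_k)$. This proves the first assertion. In particular, any fixed bound on $t_k$ holds for only finitely many $k\in K_{\varepsilon/2}$.

Let $I$ be a maximal interval of consecutive integers in $K_{\varepsilon/2}$. By (2.7) and (2.8), $t_k/G_k\le1/G_k+(1-m)t_{k-1}/G_{k-1}$, so

$$t_k\le\frac{2\Gamma}\varepsilon\left((1-m)^{k-i}t_i+\frac1m\right),\qquad i\le k,\quad i,k\in I.$$

Thus $t_k$ is bounded on $I$, and $I$ is finite. For all but finitely many such intervals, $t_k\ge4\Gamma/(m\varepsilon)$ throughout $I$, and therefore

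$$t_k\le\frac{4\Gamma}\varepsilon(1-m)^{k-i}t_i,\qquad i\le k,\quad i,k\in I. \tag{3.3}$$

Suppose that (3.3) holds and that $I$ meets $K_\varepsilon$. Let $j$ be the last index in $I\cap K_\varepsilon$. The gradient norm is below $\varepsilon/2$ just after $I$, so $\sum_{k\in I,\,k\ge j}h_k\ge\varepsilon/(2L)$. Using (3.3) on each side of $j$, we obtain

$$\sum_{i\in I\cap K_\varepsilon}\frac1{t_i}\le\frac C{t_j}\le C'\sum_{k\in I,\,k\ge j}\frac{G_kh_k}{t_k}.$$

Summing over $I$ and applying (3.2) completes the proof. □

**Theorem 3.2.** *Suppose that Assumption A holds. Consider the MPRP method with Wolfe steps, and let $\varepsilon>0$.*

*(a) If $m>1/2$, then $\sum_k\|g_k\|^2<\infty$.*

*(b) If $m=1/2$, then $\sum_N(B_\varepsilon(N)/N)^{3/2}<\infty$. In particular, $B_\varepsilon(N)=o(N^{1/3})$.*

*(c) If $m<1/2$, then $\limsup B_\varepsilon(N)/N\le\gamma$.*

*(d) If $m<1/2$ and Assumption H holds, then $\limsup B_\varepsilon(N)\log\log N/N\le\log Q$.*

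*Proof.* (a) Here $Q<1$, so $t_k\le1/(1-Q)$ by Lemma 2.1. The claim follows from (3.1).

In the remaining parts we may assume that $K_\varepsilon$ is infinite.

(b) Here $q_k\le1$. Fix a positive integer $W$ with $2^{-W}\Gamma/\varepsilon\le1/2$. For $k\in K_\varepsilon$, (2.8) gives $q_{k+1}\cdots q_{k+W}\le1/2$. By (2.7),

$$t_{k+W}^2\le C+t_k^2\quad\text{for all }k,\qquad t_{k+W}^2\le C+t_k^2/4\quad\text{for }k\in K_\varepsilon.$$

Summing over $k\le N$ yields

$$\sum_{k\in K_\varepsilon,\,k\le N}t_k^2\le CN. \tag{3.4}$$

Write $K_\varepsilon=\{k_1<k_2<\cdots\}$. By (3.4) and the arithmetic-geometric mean inequality,

$$(j/k_j)^{1/2}\le C\,(t_{k_1}\cdots t_{k_j})^{-1/j}.$$

Carleman's inequality states that $\sum_j(c_1\cdots c_j)^{1/j}\le e\sum_jc_j$ for positive $c_j$. Together with (3.1), it gives $\sum_j(j/k_j)^{1/2}<\infty$. Since $B^{3/2}\le\frac32\sum_{j\le B}j^{1/2}$, we obtain

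$$\sum_N\left(\frac{B_\varepsilon(N)}N\right)^{3/2}\le\frac32\sum_jj^{1/2}\sum_{N\ge k_j}N^{-3/2}<\infty.$$

The tail of this series from $N$ onward is at least $2B_\varepsilon(N)^{3/2}N^{-1/2}$. Hence $B_\varepsilon(N)=o(N^{1/3})$.

For (c) and (d), we have $Q>1$. Put $\kappa=1/(Q-1)$, so that $1+\kappa=Q\kappa$. Lemma 2.1 gives

$$t_k+\kappa\le Q\kappa+q_kt_{k-1}\le Q(t_{k-1}+\kappa). \tag{3.5}$$

Define $\Lambda_k=\log\big(Q(t_{k-1}+\kappa)/(t_k+\kappa)\big)$. Since $t_1+\kappa=Q\kappa$,

$$\Lambda_k\ge0,\qquad\sum_{k=2}^N\Lambda_k\le N\log Q. \tag{3.6}$$

We estimate how much of this sum the indices in $K_\varepsilon$ require.

(c) Fix $W$, and split the positive integers into consecutive blocks of length $W$. In a block that meets $K_\varepsilon$, let $i$ and $j$ be the first and last indices in $K_\varepsilon$. As the block moves to infinity, $t_j\to\infty$ by (3.1), and hence $\min_{i\le k\le j}t_k\to\infty$ by (3.5). For $i<k\le j$, Lemma 2.1 then gives

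$$\frac{t_k+\kappa}{t_{k-1}+\kappa}\le\frac{t_k+\kappa}{t_k-1}\,q_k\le(1+o(1))(1-m)\frac{G_k}{G_{k-1}}.$$

Consequently,

$$\sum_{k=i+1}^j\Lambda_k\ge(j-i)\log\frac1m-\log\frac\Gamma\varepsilon-o(1).$$

The block has at most $j-i+1$ indices in $K_\varepsilon$. Summing over the blocks and using (3.6), we get

$$B_\varepsilon(N)\log\frac1m\le N\log Q+\frac NW\log\frac\Gamma{m\varepsilon}+o(N).$$

Divide by $N$, let $N\to\infty$, and then let $W\to\infty$.

(d) For large $N$, let $S=\{k\in K_\varepsilon:k\le N,\ t_k\ge N^{1/2}\}$. By (3.1), $B_\varepsilon(N)\le|S|+CN^{1/2}$.

Now use blocks of length $W=\lfloor\log N/(4\log Q)\rfloor$. In a block that meets $S$, let $i$ and $j$ be the first and last indices in $S$. By (3.5), $t_k\ge N^{1/4}-\kappa>1$ for $i\le k\le j$. Thus $\beta_k>0$ and, as in [6],

$$\|u_k-u_{k-1}\|\le\frac{2\|d_k-\beta_kd_{k-1}\|}{\|d_k\|}=\frac2{t_k}.$$

For large $N$ this implies $u_k^Tu_j\ge1/2$ for $i\le k\le j$. Hence

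$$\sum_{k=i}^jh_k\le2u_j^T(x_{j+1}-x_i)\le2\operatorname{diam}\Omega.$$

Summing over the blocks gives $\sum_{k\in S}h_k\le CN/\log N$. For $k\in S$, (3.5) and (2.8) give $\exp(-\Lambda_{k+1})\le\kappa N^{-1/2}+Lh_k/\varepsilon$. Therefore

$$\sum_{k\in S}\exp(-\Lambda_{k+1})\le\frac{CN}{\log N}. \tag{3.7}$$

Fix $\eta\in(0,1)$. By (3.7), at most $CN/(\log N)^\eta$ indices $k\in S$ have $\Lambda_{k+1}\le(1-\eta)\log\log N$. By (3.6), the number of the others is at most $(N+1)\log Q/((1-\eta)\log\log N)$. Letting $N\to\infty$ and then $\eta\to0$ proves (d). □

## 4. Worst-Case Examples

Fix $m\le1/2$ and $0<\delta<\sigma<1$. In estimates for a single run, defined below, $c$ and $C$ are positive constants depending only on $m$ and $\sigma$. The constant $C_s$ may also depend on $s$, and $\asymp$ denotes two-sided bounds with such constants.

As in [1–4], we prescribe the iterates first and interpolate afterwards. Call a sequence $(g_k,d_k)$ with $g_k\ne0$ *admissible* if it satisfies (1.3), (2.1), and (2.4). Given lengths $h_k>0$, set

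$$x_{k+1}=x_k+h_ku_k,\qquad f_{k+1}=f_k+h_kg_k^Tu_k=f_k-\frac{a_kG_kh_k}{t_k}. \tag{4.1}$$

If a function satisfies $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$, then $\{x_k\}$ is an MPRP sequence for $f$ with strong Wolfe steps. To join finite sequences, we note that if $g_{k+1}$ is orthogonal to both $g_k$ and $d_k$, then (2.4) holds and $d_{k+1}=-g_{k+1}$.

### 4.1. Planar Runs

Identify $R^2$ with the complex plane. Suppose that $d=-(a+\mathrm i\tau)g$, where $1\le a\le1/(1-\sigma)$ and $\tau\ge0$. For $\rho\in[m,1)$, let $T$ be the unique positive root of

$$a-\tau T=\sigma\rho a(1+T^2). \tag{4.2}$$

Writing this as $a(1-\sigma\rho)=\tau T+\sigma\rho aT^2$ shows that $T\asymp1/(1+\tau)$. A *$\rho$-step* takes the next gradient to be

$$g'=\frac g{\rho(1+\mathrm iT)}. \tag{4.3}$$

Then $g'^Tg=\rho\|g'\|^2$, and by (4.2),

$$g'^Td=-\rho(a-\tau T)\|g'\|^2=\sigma g^Td<0.$$

Thus (2.4) holds, and (2.1) gives $\beta=(1-\rho)/(\rho^2(1+T^2))$. Using (4.2) again, the next direction is $d'=-(a'+\mathrm i\tau')g'$, where

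$$a'=1+(1-\rho)\sigma a,\qquad\tau'=\frac{1-\rho}\rho(\tau+\sigma\rho aT). \tag{4.4}$$

In particular, the step can be repeated.

A *run* is a finite admissible sequence, indexed from $0$, that starts with $d_0=-g_0$ and first takes $R$ steps with $\rho=m$. During these steps, the numbers $a_k,\tau_k,T_k$ do not depend on $R$ or $g_0$, and $t_k\asymp1+\tau_k$.

If $m<1/2$, then $\tau_1>0$ and $Q\tau_k\le\tau_{k+1}\le Q\tau_k+C$. It follows that $\sum T_k^2\le C$, and

$$1+\tau_k\asymp Q^k,\qquad G_k\asymp m^{R-k}G_R\qquad(0\le k\le R). \tag{4.5}$$

If $m=1/2$, then $\tau_{k+1}^2-\tau_k^2\asymp1$, so

$$1+\tau_k\asymp(1+k)^{1/2}\qquad(0\le k\le R). \tag{4.6}$$

In both cases $T_k\to0$ and $G_{k+1}/G_k\to1/m\ge2$. Hence

$$G_j\le C(2/3)^{k-j}G_k\qquad(0\le j\le k\le R). \tag{4.7}$$

### 4.2. Functions Bounded Below

**Theorem 4.1.** *Let $m<1/2$ and $0<\delta<\sigma<1$. There are a bounded function $f\in C^\infty(R^3)$, with bounded derivatives of every order, and an MPRP sequence with strong Wolfe steps such that $B_1(N)/N\to\gamma$.*

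*Proof.* For large $R$, take the $R$ planar steps above in a plane of $R^3$, scaled so that $G_R=1$. By (4.5), $G_k/t_k\le CQ^{-R}$ for $k\le R$. Continue for

$$M=\left\lfloor\frac{R\log Q-\sqrt R}{\log(1/(1-m))}\right\rfloor$$

further steps, each time choosing a unit vector $g'$ with $g'^Td=0$ and $g'^Tg=m$. Such a vector exists whenever $t=\|d\|$ is large, because the projection of $g$ onto the plane $d^\perp$ has norm $(1-a^2/t^2)^{1/2}\ge m$.

Each of these steps has $\beta=1-m$ and $t'^2=1+(1-m)^2t^2$. By induction, all $M$ steps exist, and throughout them $t\ge(1-m)^Mt_R\ge ce^{\sqrt R}$.

Join these runs for $R=R_0,R_0+1,\dots$. Rotate each so that its first gradient is orthogonal to the last gradient and the last direction of its predecessor. The resulting sequence is admissible. Run $R$ occupies $O(R)$ indices, all of size $O(R^2)$, so $\sum_kkG_k/t_k<\infty$.

Choose $h_k\in[1,2k+2]$ so that $x_{k+1}$ is at distance at least $1$ from $x_1,\dots,x_k$. This is possible because each earlier point excludes an interval of length at most $2$. By (4.1), the values $f_k$ are bounded. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $1/3$. The function

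$$f(x)=\sum_k\chi(x-x_k)\big(f_k+g_k^T(x-x_k)\big)$$

interpolates the data and has the required bounds.

Run $R$ has $R+M+1$ indices, at least $M+1$ of them in $K_1$, and $(M+1)/(R+M+1)\to\gamma$. Its length is negligible compared with the total length of the earlier runs. Hence $\liminf B_1(N)/N\ge\gamma$, and Theorem 3.2(c) completes the proof. □

### 4.3. Bounded Level Sets

In a bounded set the iterates cannot be kept uniformly apart. We therefore arrange that all runs nearly agree with one fixed function,

$$F(X,Y)=\varphi(X)Y. \tag{4.8}$$

Here $\varphi\in C^\infty(R)$ vanishes outside $(0,2)$ and equals $e^{-1/X}$ on $(0,1]$.

We use the following planar runs, called *standard runs*.

- If $m=1/2$, take a large $R$ and put $M=0$.
- If $m<1/2$, take a large $M$ and let $R$ be the least integer with $\tau_R\ge(eM)^M$. After the first $R$ steps, take $M$ steps with $\rho=1-1/M$.

Here "large" means above a bound depending only on $m$ and $\sigma$. Put $E=R+M$ and $\omega=1/\tau_E$. Rotate and scale the run so that $g_E=(0,1/e)$.

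For $m<1/2$ and $R\le k<E$, (4.4) gives $\tau_k/M\le\tau_{k+1}\le\tau_k/2$. Thus $\tau_k\ge e^M$ for $R\le k\le E$, and (4.3) gives

$$e^{1/(2M)}\le G_{k+1}/G_k\le(1-1/M)^{-1}\qquad(R\le k<E). \tag{4.9}$$

Together with (4.5) and (4.6), we obtain

$$\begin{aligned}&\omega\asymp R^{-1/2}&&\text{if }m=1/2,\\&\omega\le e^{-M},\quad E\log Q=M\log M+O(M)&&\text{if }m<1/2.\end{aligned} \tag{4.10}$$

In both cases, the last $M+1$ gradients have norm at least $1/(4e)>1/12$.

**Lemma 4.2.** *For a standard run, there are lengths $h_0,\dots,h_E>0$ and distinct points $p_0,\dots,p_{E+1}$ in a fixed disk such that $p_{k+1}=p_k+h_ku_k$, $p_{E+1}=(3,0)$, and the first coordinate of $p_0$ is at most $-1$. Moreover, with $f_k$ given by (4.1), the residuals*

$$r_k=|f_k-f_0|+|F(p_k)|+\|g_k-\nabla F(p_k)\|\quad(k\le E),\qquad r_{E+1}=|f_{E+1}-f_0|+\omega$$

*satisfy, for every $s\ge2$,*

$$r_k\le C\omega,\qquad r_k\le C_s\|p_k-p_j\|^s\quad(j\ne k). \tag{4.11}$$

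*Proof.* The proof has three parts.

*Angles.* Put $\Theta_k=\sum_{j=k}^E(1+\tau_j)^{-1}$. Step $j$ rotates the gradient through the angle $\arctan T_j$, and $d_k=(\tau_k-\mathrm ia_k)(-\mathrm ig_k)$. Hence

$$\angle(g_k,(0,1))\le C\Theta_k,\qquad\angle(d_k,(1,0))\le C\Theta_k. \tag{4.12}$$

If $m<1/2$, then $\Theta_k\le2\omega$ for $k\ge R$. For $k<R$, (4.5) and $Q=m^{-\gamma}$ give

$$\Theta_k\le C\omega Q^{R-k}\le C\omega G_k^{-\gamma}.$$

If $m=1/2$, then (4.6) and (4.7) give

$$\Theta_k\le C\omega(R-k+1)\le C\omega G_k^{-1/2}.$$

In either case there is $\lambda>0$, depending only on $m$, such that

$$G_k\Theta_k\le C\omega G_k^{2\lambda}\qquad(0\le k\le E). \tag{4.13}$$

Fix $\theta\in(0,1)$ so small that $\Theta_k\le\theta$ implies that $T_k\le1$ and that the angles in (4.12) are at most $\pi/4$. Let $J$ be the first index with $\Theta_J\le\theta$. Since $\Theta_0\ge1$ and $\Theta_R\le2\omega$, we have $1\le J\le R$. Also, $1+\tau_J\le C(1+\tau_{J-1})$ gives $\Theta_J\ge c\,\Theta_{J-1}\ge c\theta$.

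The above bounds on $\Theta_J$ now give $G_J\le C\omega^{1/\gamma}\le Ce^{-M}$ if $m<1/2$, and $R-J+1\ge c\sqrt R$ if $m=1/2$. By (4.7) and (4.10), for every $s$,

$$\Theta_k\ge c,\qquad G_k\le C_sE^{-s}\qquad(k\le J). \tag{4.14}$$

*Points.* Write $p_k=(X_k,Y_k)$ and $\ell_k=\log(1/G_k)$. By (4.3), (4.9), and the choice of $\theta$,

$$\frac1{3(M+1)}\le\ell_k-\ell_{k+1}\le\log\frac1m\quad(J\le k<E),\qquad\ell_E=1. \tag{4.15}$$

Set $X_J=-2$, $X_k=1/\ell_k$ for $J<k\le E$, and $p_{E+1}=(3,0)$. These abscissas increase, so they determine positive lengths $h_J,\dots,h_E$ with sum at most $5\sqrt2$. By (4.12),

$$|Y_k|\le\min\{5,C\Theta_k\}\qquad(J\le k\le E).$$

For $k=J-1,\dots,0$, choose $h_k\in[1/(2E),1/E]$ so that $p_k=p_{k+1}-h_ku_k$ is at distance at least $1/(5E^2)$ from $p_{k+1},\dots,p_J$. The excluded lengths have measure at most $2/(5E)$, so a choice exists. These points lie within distance $1$ of $p_J$, and hence have $X_k\le-1$.

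By this construction and (4.15),

$$\min_{j\ne k}\|p_k-p_j\|\ge\begin{cases}1/(5E^2),&k\le J,\\c/((M+1)\ell_k^2),&J<k\le E,\\2,&k=E+1.\end{cases} \tag{4.16}$$

*Residuals.* Step $j$ lowers the prescribed value by at most $Ch_jG_j\Theta_j$. We have $\sum_jh_j\le9$, and $G_j\le CG_k$ for $j\le k\le E$. Thus (4.13) gives $|f_k-f_0|\le C\omega G_k^{2\lambda}$ for $k\le E$, and $r_{E+1}\le C\omega$.

For $k\le J$, the function $F$ vanishes near $p_k$, and $\|g_k\|\le CG_k\Theta_k$ by (4.14). For $J<k\le E$,

$$F(p_k)=G_kY_k,\qquad\nabla F(p_k)=(\ell_k^2G_kY_k,\ G_k),$$

so $|F(p_k)|+\|g_k-\nabla F(p_k)\|\le C\ell_k^2G_k\Theta_k$ by (4.12). In both cases, (4.13) yields

$$r_k\le C\omega G_k^\lambda\qquad(k\le E).$$

This proves the first bound in (4.11). For the second, compare with (4.16). When $k\le J$, use (4.14). When $J<k\le E$, use $G_k^\lambda\le C_s\ell_k^{-2s}$ and $\omega\le C_s(M+1)^{-s}$. The case $k=E+1$ is immediate. □

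We next need Whitney's extension theorem, which Mascarenhas [3] used to build examples for line search methods. Let $v$ be a real function and $y$ a vector field on a compact subset of $R^n$. Suppose that for all $x,x'$ in this set,

$$|v(x')-v(x)-y(x)^T(x'-x)|\le C_s\|x'-x\|^s,\qquad\|y(x')-y(x)\|\le C_s\|x'-x\|^{s-1}. \tag{4.17}$$

If (4.17) holds for $s=2$, then some function on $R^n$ with Lipschitz gradient has value $v$ and gradient $y$ on the set [15, Chapter VI]. If it holds for every $s\ge2$, then a $C^\infty$ function with these values and gradients exists, by [16] with all higher derivatives prescribed to be zero.

From now on, constants may also depend on the chosen sequence of runs and on the points $z_i$ below.

**Lemma 4.3.** *Consider standard runs with parameters $\omega_1,\omega_2,\dots$, and put $w_{2j-1}=w_{2j}=\omega_j$. Suppose that a bounded sequence $z_i\in R^{n-2}$ satisfies*

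$$w_i+w_{i+1}+\cdots+w_{i'}\le C_s\|z_i-z_{i'}\|^s\qquad(i<i') \tag{4.18}$$

*for $s=2$. Then there is a function $f$ on $R^n$, with globally Lipschitz gradient and satisfying Assumption H, that has an MPRP sequence with strong Wolfe steps consisting of the given runs, each followed by three extra iterates. If (4.18) holds for every $s\ge2$, then $f$ can be taken to be $C^\infty$.*

*Proof.* Let $p_k^j$ be the points of run $j$ from Lemma 4.2, and let $P=(3,0)$. Place run $j$ in the plane $R^2\times\{z_{2j-1}\}$. Follow it by the three iterates

$$(P,z_{2j-1}),\qquad(P,z_{2j}),\qquad(p_0^{j+1},z_{2j}),$$

after which run $j+1$ starts at $(p_0^{j+1},z_{2j+1})$. At each extra iterate, prescribe the gradient of norm $\omega_j$ that points directly away from the next iterate.

These three gradients lie in $\{0\}\times R^{n-2}$, $R^2\times\{0\}$, and $\{0\}\times R^{n-2}$, respectively. Thus each of them, and the first gradient of the next run, is orthogonal to the preceding gradient and direction. The whole sequence is therefore admissible. Define $f_k$ by (4.1). Each extra step lowers the value by at most $C\omega_j$.

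Regard $F$ as a function on $R^n$, and put $v_k=f_k-F(x_k)$ and $y_k=g_k-\nabla F(x_k)$. We claim that, for each $s$ for which (4.18) holds,

$$|v_k-v_l|+\|y_k\|+\|y_l\|\le C_s\|x_k-x_l\|^s\qquad(k\ne l). \tag{4.19}$$

For two iterates in the same odd-numbered plane, this follows from (4.11). The two iterates in an even-numbered plane are at distance at least $4$, and the left side is at most $C\omega_j$. For iterates in planes $i<i'$, the left side is at most $C(w_i+\cdots+w_{i'})$ by (4.11), and (4.18) applies. This proves the claim.

The iterates are bounded, so (4.19) implies (4.17) on the set of iterates. By uniform continuity, the data and (4.17) extend to its closure. Let $\Psi$ be the Whitney extension. Take a smooth, compactly supported $\chi$ that equals $1$ near this closure, and set

$$f=\chi\,(F+\Psi)+(1-\chi)(f_1+1).$$

This function interpolates the data and has a globally Lipschitz gradient. Its level set $\Omega$ lies in the support of $\chi$, and $f$ is smooth whenever $\Psi$ is. □

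**Theorem 4.4.** *Let $m<1/2$ and $0<\delta<\sigma<1$. There are a function $f\in C^\infty(R^3)$, with globally Lipschitz gradient and satisfying Assumption H, and an MPRP sequence with strong Wolfe steps such that*

$$\lim_{N\to\infty}\frac{B_{1/12}(N)\log\log N}N=\log\frac{1-m}m. \tag{4.20}$$

*Proof.* Use standard runs with $M_j=M_0+\lceil\log(j+2)\log\log(j+2)\rceil$, where $M_0$ is a large integer, and let $z_i=1/i$. By (4.10), $\omega_j$ decays faster than every power of $1/j$. Since $|z_i-z_{i'}|\ge1/(i(i+1))$ for $i<i'$, condition (4.18) holds for every $s$. Apply Lemma 4.3.

By (4.10), run $j$ and its extra iterates occupy $(1+o(1))M_j\log M_j/\log Q$ indices. At least $M_j$ of them belong to $K_{1/12}$. If $N$ falls in run $j+1$ or among its extra iterates, then $M_{j+1}=o(M_1+\cdots+M_j)$ gives

$$N\le(1+o(1))\frac{\log M_{j+1}}{\log Q}\sum_{i\le j}M_i\le(1+o(1))\frac{\log\log N}{\log Q}B_{1/12}(N).$$

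Here we used $j\le N$. Theorem 3.2(d) gives the reverse inequality. □

**Theorem 4.5.** *Let $m=1/2$ and $0<\delta<\sigma<1$.*

*(a) Let $b(N)\ge0$ be nondecreasing, with $\sum_N(b(N)/N)^{3/2}<\infty$. There are a function on $R^5$, with globally Lipschitz gradient and satisfying Assumption H, and an MPRP sequence with strong Wolfe steps such that $B_{1/12}(N)\ge b(N)$ for all large $N$.*

*(b) There are a function in $C^\infty(R^3)$, with globally Lipschitz gradient and satisfying Assumption H, and an MPRP sequence with strong Wolfe steps for which $K_{1/12}$ is infinite.*

*Proof.* (a) Replacing $b$ by $\lfloor b\rfloor+1$, we may assume that its values are positive integers. Put $U_\nu=b(2^{\nu+2})$. Grouping the series into dyadic blocks gives

$$\sum_\nu U_\nu^{3/2}2^{-\nu/2}<\infty. \tag{4.21}$$

In particular, $2^\nu/U_\nu\to\infty$. For each $\nu\ge\nu_0$ in turn, with $\nu_0$ large, take $U_\nu$ standard runs with $R=\lfloor2^\nu/U_\nu\rfloor-4$. By (4.10) and (4.21), $\sum_j\omega_j<\infty$.

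We choose the points $z_i$ on a Cantor set, in the spirit of Whitney's example [17]. Let $V$ be a bijection from $\{0,\dots,7\}$ to $\{0,1\}^3$. For $\xi\in[0,1)$ with base-eight digits $\xi_1,\xi_2,\dots$, put

$$\zeta(\xi)=\sum_{l\ge1}8^{-l/2}V(\xi_l).$$

Suppose that the digits of $\xi$ and $\xi'$ first differ in place $l$. Then $|\xi-\xi'|\le8^{1-l}$, while some coordinate of $\zeta(\xi)-\zeta(\xi')$ has absolute value at least $8^{-l/2}(1-1/(\sqrt8-1))$. Thus

$$|\xi-\xi'|\le40\,\|\zeta(\xi)-\zeta(\xi')\|^2.$$

Divide $[0,1)$ into consecutive intervals with lengths proportional to $w_1,w_2,\dots$. Let $z_i$ be the image under $\zeta$ of the midpoint of interval $i$. Then (4.18) holds with $s=2$, and Lemma 4.3 applies with $n=5$.

The runs of stage $\nu$, with their extra iterates, occupy at most $2^\nu$ indices. Hence this stage ends by index $2^{\nu+1}$. Each run contributes an index to $K_{1/12}$. For $2^{\nu+1}\le N<2^{\nu+2}$, we conclude that $B_{1/12}(N)\ge U_\nu\ge b(N)$.

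(b) Take $R_j=2^{j+j_0}$ with $j_0$ large, and $z_i=1/i$. Then $\omega_j=O(2^{-j/2})$, so (4.18) holds for every $s$. Lemma 4.3 gives the result. □

**Corollary 4.6.** *Let $n\ge3$ and $0<\delta<\sigma<1$. Every accumulation point of every MPRP sequence with Wolfe steps is stationary, for all functions on $R^n$ satisfying Assumption H, if and only if $m>1/2$. The same equivalence holds for $C^\infty$ functions and strong Wolfe steps.*

*Proof.* Sufficiency is Theorem 3.2(a). For $m\le1/2$, Theorems 4.4 and 4.5(b) give bounded sequences in $R^3$ with an accumulation point at which $\|g\|\ge1/12$. For $n>3$, add half the squared norm of the remaining variables to $f$, and start these variables at zero. □

## 5. Conclusions

For functions that are bounded below and have a Lipschitz gradient, the restart parameter of the MPRP method decides how much can be guaranteed under the Wolfe line search. For $m>1/2$, the conclusion $\liminf\|g_k\|=0$ improves to $\sum\|g_k\|^2<\infty$, without a bounded level set. For $m\le1/2$, nonstationary accumulation points can occur for smooth functions of three variables. The worst-case frequency of large gradients is given by a series test at $m=1/2$, sharp in five variables, and by two explicit constants for $m<1/2$, sharp in three variables. We have not determined the sharp rates in two variables, or the sharp rate for $C^\infty$ functions at $m=1/2$.
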